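# A Sharp Instrumental Inequality for Continuous Treatments in Random Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two or more covariates are proposed as instrumental variables (IVs) for the effect of a continuous treatment X on a response Y. Tetrad tests of this proposal rely on a constant effect, while the unrestricted IV model cannot be tested at all. We study the model in which each unit responds to the IVs through its own linear combination of them, and the equation for Y is arbitrary. For IVs with a positive density on an open set, and X with a conditional density, we give inequalities that characterize this model up to closure in total variation. When the IVs have full support and the first stage is one-to-one in the index and satisfies an integrability condition, the characterization is exact. Under these conditions the inequalities detect every polynomial direct effect that cannot be absorbed into the equation for Y. In particular, in a linear model they hold exactly when the tetrad differences of almost every unit vanish. We also give moment criteria for linear random coefficient models, which do not need full support, and a complete criterion for a dichotomous threshold treatment with full-support IVs.

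## 1 INTRODUCTION

An IV analysis assumes that the instruments affect the response only through the treatment. It is therefore important to know how far data can check this assumption. For a discrete treatment, Pearl (1995) obtained a check in the form of the instrumental inequality. For a continuous treatment he conjectured that the unrestricted model has no testable implication. Bonet (2001) treated a special case, and Gunsilius (2021) proved the conjecture.

Kuroki and Cai (2005) approached the continuous case by using several IVs at once. In a linear structural equation model they derived equations of tetrad type, which are closely related to the restrictions tested by Sargan (1958). They also asked how such equations could be combined with Pearl's inequality. Their argument, in both the linear and the discrete case, takes the treatment effect to be the same for all units. If effects vary, valid IVs may move different units and so give different estimates. A failed tetrad test may then reflect either an invalid IV or a heterogeneous effect (Imbens, 2014).

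Later work on continuous treatments has used constant coefficients with non-Gaussian disturbances (Silva and Shimizu, 2017), additive models (Guo et al., 2026), or a scalar first-stage disturbance (D'Haultfœuille et al., 2024). Gunsilius (2021) gave necessary conditions under continuity or monotonicity. Complete lists of implications are available for several models with discrete treatments (e.g. Kitagawa, 2015; Kaido and Ponomarev, 2025). We know of no nontrivial complete list for a continuous treatment with multidimensional heterogeneity in both equations.

This paper gives such a list. We assume that the IVs enter the treatment equation through one linear combination, whose weights may differ among units. With one IV this is no restriction. With two or more IVs, it leads to the following results.

1) For IVs with a positive density on an open set, and X with a conditional density, a family of inequalities describes the total variation closure of the model. If the IVs have full support and the first stage is regular (Definition 2), a simpler family describes the model exactly (Theorem 3).

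2) Under the same support and regularity conditions, comparing two concentric balls of IV values detects every polynomial direct effect that cannot be absorbed into the equation for Y. This holds however small the affected fraction of units is, provided it is positive (Theorem 4). Thus the tetrad equation is the special case of an instrumental inequality in which the coefficients are constant.

3) In linear random coefficient models, the first two conditional moments give a sharp bound on the tetrad differences (Theorem 1). If one first-stage coefficient lies between positive constants, all moments exist, and the support of the IVs contains an open set, then a weighted mean square of the unit-level tetrad difference is identified (Theorem 2).

4) For a dichotomous threshold treatment that is monotone in one IV, and IVs with full support, the same method gives a complete criterion. With two IVs it is strictly tighter than Pearl's inequality (Theorem 5).

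Section 2 introduces the models and a uniqueness lemma. Section 3 treats tetrad differences with random coefficients. Section 4 contains the main results, first for continuous and then for dichotomous treatments. Section 5 gives examples, and Section 6 discusses limitations.

## 2 PRELIMINARIES

### 2.1 INDEX MODELS

Let $Z=(Z_1,\dots,Z_m)'$ be the proposed IVs, and let $X$ and $Y$ be real. The unobserved variable $U$ takes values in a standard Borel space and is independent of $Z$. A value of $U$ is called a unit. All functions are Borel. If independence holds only given observed covariates, the results are to be read within a stratum of those covariates. We write $\mathbb S$ for the unit sphere of $\mathbb R^m$.

**DEFINITION 1 (INDEX IV MODEL)**
An index IV model is a pair of equations
$$X=h(\Theta'Z,U),\qquad Y=g(X,U),\tag{1}$$
where $\Theta=\Theta(U)\in\mathbb S$. The functions $h$, $g$, $\Theta$ and the distribution of $U$ are arbitrary. The first equation is called the first stage. □

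For example, tuition and distance may affect schooling through a total cost, with each person weighting them differently. Heterogeneity of this kind is studied by Gautier and Hoderlein (2015) and Mogstad et al. (2021).

**DEFINITION 2 (REGULAR FIRST STAGE)**
A first stage is regular if $h(\cdot,u)$ is one-to-one for each $u$ and
$$E\int 1\{|h(s,U)|\le a\}\,ds<\infty\quad\text{for every }a>0.\tag{2}$$
□

### 2.2 LINEAR MODELS WITH RANDOM COEFFICIENTS

Consider
$$X=B_0+B'Z,\qquad Y=D_0+DX+G'Z,\tag{3}$$
where all coefficients are functions of $U$. The model is called valid if $G=0$. Its reduced form is $Y=C_0+C'Z$, with $C=DB+G$. The unit tetrad differences are
$$\Delta_{ij}=B_iC_j-B_jC_i=B_iG_j-B_jG_i.\tag{4}$$

For a unit with $B\ne0$, they all vanish exactly when $G=\lambda B$ for a scalar $\lambda$. In that case $G'Z=\lambda(X-B_0)$ can be absorbed into $D_0+DX$. No test can detect such a direct effect, even with constant coefficients. The most that can be asked of a test is to decide whether (4) vanishes almost surely.

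The first stage in (3) has $\Theta=B/|B|$. After a null set of units is discarded, it is regular exactly when $E|B|^{-1}<\infty$. This holds if $|B|$ is bounded away from zero, or if $m\ge2$ and $B$ has a bounded density. No sign restriction is involved.

### 2.3 HYPERPLANE INTEGRALS

For $(\theta,s)\in\mathbb S\times\mathbb R$, let $Rw(\theta,s)$ be the integral of $w$ over the hyperplane $\theta'z=s$. This is the Radon transform (Helgason, 1999). For $m=1$ it is $w(\theta s)$. Fubini's theorem gives
$$\int w(z)\varphi(\theta'z)\,dz=\int Rw(\theta,s)\varphi(s)\,ds.\tag{5}$$
In particular, the Fourier transform of $Rw(\theta,\cdot)$ at $t$ is $\hat w(t\theta)$.

Let $\omega$ be the volume of the unit ball of $\mathbb R^{m-1}$, and put $w_r(z)=1\{|z|\le r\}/(\omega r^{m-1})$. Then
$$Rw_r(\theta,s)=(1-s^2/r^2)^{(m-1)/2}\,1\{|s|\le r\},\tag{6}$$
which increases to 1 with $r$.

A function or measure is called even if it is invariant under $(\theta,s)\mapsto(-\theta,-s)$. Every $Rw$ is even, so replacing a measure by its even part does not change the integral of $Rw$.

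**LEMMA 1**
Let $\nu_1,\nu_2$ be even nonnegative Radon measures on $\mathbb S\times\mathbb R$, with $\nu_1(|s|\le r)=O(r)$ as $r\to\infty$. Suppose that $\int Rw\,d\nu_1=\int Rw\,d\nu_2$ for all smooth compactly supported $w$. Then $\nu_1-\nu_2$ is invariant under translations of $s$. If $\nu_1$ is finite, then $\nu_1=\nu_2$. □

**PROOF OF LEMMA 1**
Each side of the assumed identity is the integral of $w$ against a Radon measure on $\mathbb R^m$. Hence the identity extends to all nonnegative $w$. Taking $w=w_r$ shows that $\nu_2(|s|\le r)=O(r)$ and that $\nu_1,\nu_2$ have the same total mass. These growth bounds extend the identity to Schwartz functions.

Let $a$ be smooth on $\mathbb S$, and let $\hat\varphi$ be smooth with compact support in $\mathbb R\setminus\{0\}$. The formula
$$\hat w(t\theta)=a(\theta)\hat\varphi(t)+a(-\theta)\hat\varphi(-t)$$
defines a Schwartz function $w$, and $Rw=a(\theta)\varphi(s)+a(-\theta)\varphi(-s)$. By evenness, $\int a\varphi\,d(\nu_1-\nu_2)=0$.

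For fixed $a$, the tempered distribution $\varphi\mapsto\int a\varphi\,d(\nu_1-\nu_2)$ therefore has Fourier transform supported at zero. So it is a polynomial in $s$. Its variation on $[-r,r]$ is $O(r)$, so the polynomial is constant. This proves translation invariance. If $\nu_1$ is finite, so is $\nu_2$, and the constant is zero. Q.E.D.

Besides the Hahn–Banach theorem, we use the following form of M. Riesz's extension theorem. Suppose that every element of a vector space of real functions is bounded above by an element of a given subspace. Then every positive linear functional on the subspace has a positive linear extension to the whole space.

## 3 TETRAD DIFFERENCE

### 3.1 SECOND MOMENTS

Let $\beta=EB$ and $\gamma=EC$ be the regression coefficients of $X$ and $Y$ on $Z$. The criterion of Kuroki and Cai (2005) rests on the proportionality of the covariances of $Z$ with $X$ and with $Y$. When $Z$ has a nonsingular covariance matrix, this says that
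$$M=\beta\gamma'-\gamma\beta'\tag{7}$$
is zero. With random coefficients, validity implies only that $E(BC')=E(DBB')$ is symmetric. We now determine what this leaves to be tested.

Let $\Gamma$ be the second moment matrix of $(1,B_0,B',C_0,C')'$. The first and second moments of $(X,Y)$ given $Z=z$ are linear functions of $\Gamma$. For example,
$$E(XY\mid z)=E(B_0C_0)+z'E(B_0C+C_0B)+z'E(BC')z.$$
A symmetric matrix of the same size is said to fit the data if it reproduces these conditional moments through the same formulas. It is called balanced if its first diagonal entry is 1 and its $(B,C)$ block is symmetric.

**THEOREM 1**
Let $Z$ have any distribution. If a valid model (3) with finite $\Gamma$ generates the data, then a balanced positive semidefinite matrix fits the data. Conversely, every balanced positive definite matrix is the matrix $\Gamma$ of a valid model with finitely many types of units. Every balanced positive semidefinite matrix is a limit of such matrices. □

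**PROOF OF THEOREM 1**
The first assertion was shown above. Let $\Gamma$ be balanced and positive definite. Write it as the Gram matrix of a basis $\mathbf e,\mathbf b_0,\dots,\mathbf b_m,\mathbf c_0,\dots,\mathbf c_m$ of $\mathbb R^{2m+3}$.

Let $\Pi$ be the orthogonal projection on the span of $\mathbf b_1,\dots,\mathbf b_m$. Define $L$ by $L\mathbf b_i=\mathbf c_i$ for $i\ge1$, with $L=0$ on the orthogonal complement of that span. Since $\mathbf b_i'\mathbf c_j=\mathbf b_j'\mathbf c_i$ for $i,j\ge1$, the matrix $\Pi L$ is symmetric. Hence $L+L'-\Pi L$ is symmetric and maps $\mathbf b_i$ to $\mathbf c_i$ for $i\ge1$. Let $\mathbf u_k$ be an orthonormal basis of its eigenvectors, with eigenvalues $d_k$.

Suppose first that every $\mathbf e'\mathbf u_k$ is nonzero. Give type $k$ the probability $(\mathbf e'\mathbf u_k)^2$ and the coefficients
$$B_i=\frac{\mathbf b_i'\mathbf u_k}{\mathbf e'\mathbf u_k},\qquad C_i=\frac{\mathbf c_i'\mathbf u_k}{\mathbf e'\mathbf u_k}\qquad(i=0,\dots,m).$$
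Then $C=d_kB$, so the model is valid with $D=d_k$. Parseval's identity shows that its moment matrix is $\Gamma$. If some $\mathbf e'\mathbf u_k$ vanish, replacing $\mathbf e$ by nearby unit vectors gives $\Gamma$ as a limit.

The moment matrices of valid models with finitely many types form a convex subset of the affine space of balanced matrices. Its closure contains the open set of positive definite balanced matrices. In finite dimensions a convex set contains the interior of its closure, so all of these are attained. For semidefinite $\Gamma$, use $(1-\varepsilon)\Gamma+\varepsilon I$. Q.E.D.

The algebra in this proof is that behind the results of Calderón (1973) on biquadratic forms and of Kraus et al. (2000) on separable quantum states.

The criterion has an explicit consequence when no nonzero polynomial of degree at most two vanishes on the support of $Z$. Let $V_{xx}$, $V_{xy}$ and $V_{yy}$ be the symmetric matrices of the quadratic terms in $\operatorname{var}(X\mid z)$, $\operatorname{cov}(X,Y\mid z)$ and $\operatorname{var}(Y\mid z)$. Validity gives $\operatorname{cov}(B,C)=V_{xy}-M/2$, and therefore
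$$\begin{pmatrix}V_{xx}&V_{xy}-M/2\\ V_{xy}+M/2&V_{yy}\end{pmatrix}\succeq0.\tag{8}$$
In particular, by the Cauchy–Schwarz inequality,
$$|M_{ij}|\le\sqrt{(V_{xx})_{ii}(V_{yy})_{jj}}+\sqrt{(V_{xx})_{jj}(V_{yy})_{ii}}.\tag{9}$$
Thus heterogeneity can explain a nonzero tetrad difference only to the extent that both regressions are heteroscedastic. If either conditional variance is constant, we recover $M=0$.

### 3.2 HIGHER MOMENTS

Theorem 1 uses only $E\Delta_{ij}=0$. It might seem impossible to learn whether $\Delta_{ij}$ itself vanishes, since the joint distribution of the coefficients in such systems is generally not identified (Hoderlein et al., 2017; Masten, 2018). However, one nonnegative function of $\Delta_{ij}$ has an identified mean.

**THEOREM 2**
In model (3) with $m\ge2$, suppose that the reduced form coefficients have moments of all orders, that $k_0\le B_1\le k_1$ for constants $0<k_0<k_1$, and that the support of $Z$ contains an open set. Let $c_j$ be the coefficient of $z_1^jz_2^2$ in the polynomial $E(X^jY^2\mid Z=z)$. Then
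$$\Psi:=E\left(\frac{\Delta_{12}^2}{B_1^3}\right)=\lim_{d\to\infty}\sum_{j=0}^{d-1}(-1)^j\binom d{j+1}\frac{c_j}{k_1^{j+1}}.\tag{10}$$
Suppose further that the reduced form coefficients have known bounds, and that $Z$ has a known density which is bounded away from zero on a cube. Then $\Psi$ can be estimated from $n$ independent observations with mean squared error $O(n^{-\kappa})$, where $\kappa>0$ depends only on the bounds and the design. □

**PROOF OF THEOREM 2**
The monomial $z_1^jz_2^2$ has the highest possible degree, so $c_j$ is the expected coefficient of $t^2$ in $(B_1+tB_2)^j(C_1+tC_2)^2$. For any polynomial $Q(x)=\sum q_jx^j$, it follows that
$$\sum_jq_jc_j=E\left[Q(B_1)C_2^2+2\dot Q(B_1)B_2C_1C_2+\tfrac12\ddot Q(B_1)B_2^2C_1^2\right],\tag{11}$$
where dots denote derivatives. If $Q(x)$ is replaced by $1/x$, the expression in brackets becomes $(B_1C_2-B_2C_1)^2/B_1^3$.

Take $Q(x)=\{1-(1-x/k_1)^d\}/x$, whose coefficients appear in (10). On $[k_0,k_1]$, the function $Q(x)-1/x$ and its first two derivatives are $O(d^2\rho^d)$, where $\rho=1-k_0/k_1$. This proves (10), with an error of the same order.

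For estimation, translate and rescale $Z$ so that the cube is $[-1,1]^m$. Let $\ell_j$ be the Legendre polynomials. By orthogonality, the integral of $E(X^jY^2\mid z)\ell_j(z_1)\ell_2(z_2)$ over the cube is $2^{m-2}a_ja_2c_j$, where
$$a_j=\int_{-1}^1t^j\ell_j(t)\,dt\ge\frac{2^{1-j}}{2j+1}.$$
Dividing by the density of $Z$ expresses $c_j$ as the mean of a statistic bounded by $K_1^{j+1}$ for some constant $K_1$. The $d$th sum in (10) thus has an unbiased estimator with variance at most $K_2^d/n$, for some $K_2>1$. With $d=\lceil\log n/(2\log K_2)\rceil$, the mean squared error is $O(n^{-1/2}+d^4\rho^{2d})$. Q.E.D.

The theorem applies to each pair $(Z_1,Z_i)$. Since $B_1>0$, the resulting $m-1$ equations $\Psi=0$ hold exactly when all unit tetrad differences vanish almost surely.

## 4 INSTRUMENTAL INEQUALITY

### 4.1 CONTINUOUS CASE

We now turn to model (1). Throughout Section 4, $Z$ has a density $f$ that is positive on an open set $\Omega$ and zero elsewhere. Let $P_z$ be the conditional distribution of $(X,Y)$ given $Z=z$.

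We say that the data have a common index if their distribution can be generated by $(X,Y)=H(\Theta'Z,U)$ for some $H$, $\Theta$ and $U$. Every index IV model has a common index.

Put $K=[-\infty,\infty]^2$. Let $\xi(z,v)$ be a bounded function on $\mathbb R^m\times K$ that vanishes for $z$ outside a compact subset of $\Omega$. Write $R\xi(\theta,s;v)$ for its transform in $z$, and define the observable quantity
$$J(\xi)=\int_\Omega\int\xi(z,v)\,P_z(dv)\,dz=E\left\{\frac{\xi(Z,X,Y)}{f(Z)}\right\}.$$
Under a common index, $(X,Y)$ is constant on the hyperplanes $\Theta'z=s$ of each unit. Fubini's theorem gives
$$J(\xi)=E\int R\xi(\Theta,s;H(s,U))\,ds.\tag{12}$$
Three consequences follow.

1) Call a bounded function $w$ admissible if it vanishes outside a compact subset of $\Omega$ and $Rw\ge0$. Then
$$\int w(z)P_z(S)\,dz\ge0\quad\text{for all admissible }w\text{ and all Borel }S.\tag{13}$$
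For $m=1$, admissible functions are nonnegative and (13) says nothing. For $m\ge2$, they can change sign.

2) By (6), $w_{r'}-w_r$ is admissible when $r<r'$ and the larger ball lies in $\Omega$. Hence, as long as the ball stays in $\Omega$,
$$r^{1-m}\int_{|z|\le r}P_z(S)\,dz\quad\text{is nondecreasing in }r.\tag{14}$$
The same holds around any other center.

3) Call $\xi$ a test function if it is also continuous. Then
$$J(\xi)\le\max_{\theta\in\mathbb S}\int\max_{v\in K}R\xi(\theta,s;v)\,ds\quad\text{for all test functions }\xi.\tag{15}$$

Our main result is that these conditions leave nothing further to test.

**THEOREM 3**
Every index IV model satisfies (13) and (15). Moreover:

(i) Suppose that $X$ has a conditional density given $(Z,Y)$. Then (15) holds if and only if the distribution of $(Z,X,Y)$ is a total variation limit of distributions generated by index IV models with the same distribution of $Z$.

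(ii) If $\Omega=\mathbb R^m$, then (13) and (15) are equivalent.

(iii) Suppose that $\Omega=\mathbb R^m$ and that a regular first stage generates the distribution of $(Z,X)$. Then (13) holds if and only if this same first stage, together with some equation $Y=g(X,U,T)$, generates the distribution of $(Z,X,Y)$ exactly. Here $T$ is uniform on $[0,1]$ and independent of $(Z,U)$, so it can be included in $U$. □

**PROOF OF THEOREM 3**
We have seen that a common index implies (13) and (15). The first three steps prove the converses. The last two pass from a common index to an IV model.

*Step 1.* Suppose that $\nu$ is a nonnegative Radon measure on $\mathbb S\times\mathbb R\times K$ with
$$J(\xi)=\int R\xi\,d\nu\quad\text{for all test functions }\xi.\tag{16}$$
Suppose also that its $(\theta,s)$ marginal is $\mu(d\theta)\,ds$ for a probability measure $\mu$. We show that the data have a common index.

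Disintegrate $\nu=\mu(d\theta)\,ds\,q(dv\mid\theta,s)$. Let $U=(\Theta,T)$, where $\Theta\sim\mu$ and $T$ is an independent uniform variable. Choose $H$ so that $H(s,(\theta,T))$ has distribution $q(\cdot\mid\theta,s)$. The right side of (12) is then $\int R\xi\,d\nu$. Test functions determine measures on $\Omega\times K$, so $H(\Theta'z,U)$ has distribution $P_z$ for almost every $z\in\Omega$. Infinite values of $H(\Theta'Z,U)$ have probability zero, and we replace infinite values of $H$ by zero.

*Step 2.* Assume (15). On the space $\mathcal C$ of continuous compactly supported functions on $\mathbb S\times\mathbb R\times K$, define the sublinear functional
$$p(F)=\max_\theta\int\max_vF(\theta,s,v)\,ds.$$
The transforms $R\xi$ of test functions form a subspace of $\mathcal C$. Applying (15) to $\pm\xi$ shows that $R\xi=0$ implies $J(\xi)=0$. So $R\xi\mapsto J(\xi)$ is well defined, and the Hahn–Banach theorem extends it to a linear functional $\tilde J\le p$ on $\mathcal C$.

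If $F\le0$, then $\tilde J(F)\le0$. Thus $\tilde J$ is integration against a nonnegative Radon measure $\nu$, which satisfies (16). If $F=a(\theta)\varphi(s)$ and $\int\varphi=0$, then $p(F)=p(-F)=0$, so $\tilde J(F)=0$. Hence the marginal of $\nu$ has the form $\mu(d\theta)\,ds$. Finally, $p(\pm\varphi)=\pm\int\varphi$ for functions of $s$ alone, so $\mu$ has mass one. Step 1 gives a common index.

*Step 3.* Assume (13) and $\Omega=\mathbb R^m$. Let $\xi$ be a test function with $R\xi\ge0$. Partition $K$ into finitely many Borel sets $S_j$, and choose $v_j\in S_j$. Each $\xi(\cdot,v_j)$ is admissible, so
$$\sum_j\int\xi(z,v_j)P_z(S_j)\,dz\ge0.$$
Refining the partition and using uniform continuity gives $J(\xi)\ge0$. Thus $R\xi\mapsto J(\xi)$ is well defined and positive.

Every $F\in\mathcal C$ is bounded above by some $R\xi$: take $\xi\ge0$, free of $v$, and large on a large ball. Riesz's extension theorem gives a nonnegative Radon measure $\nu$ satisfying (16), and we may take it to be even.

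Its marginal $\bar\nu$ satisfies $\int Rw\,d\bar\nu=\int w\,dz$. By (5), so does $\sigma(d\theta)\,ds$, where $\sigma$ is the uniform distribution on $\mathbb S$. By Lemma 1, $\bar\nu$ is translation invariant. Therefore $\bar\nu=\mu(d\theta)\,ds$, and the same identity shows that $\mu$ has mass one. Step 1 gives a common index. Together with Step 2, this proves (ii).

*Step 4.* We prove (i). With the distribution of $Z$ fixed, convergence in total variation implies that the total variation distance between the conditional distributions tends to zero in Lebesgue measure on compact subsets of $\Omega$. Hence $J(\xi)$ converges, and (15) passes to the limit.

Conversely, assume (15). By Step 2 we may write $(X,Y)=H(\Theta'Z,U)$. Let $\psi$ be an increasing bijection from $\mathbb R$ to $(0,1)$, let $T$ be a new uniform variable, and put
$$X_\varepsilon=\varepsilon\lfloor X/\varepsilon\rfloor+\varepsilon\operatorname{frac}\big(\psi(\Theta'Z)+T\big),$$
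where frac denotes the fractional part. This is a function of $(\Theta'Z,U,T)$. Since $\psi(\Theta'Z)=\operatorname{frac}(X_\varepsilon/\varepsilon-T)$, the response $Y$ is a function of $(X_\varepsilon,U,T)$. So $(Z,X_\varepsilon,Y)$ follows an index IV model.

The fractional part in the definition of $X_\varepsilon$ is uniform and independent of $(Z,U)$. The density of $X_\varepsilon$ given $(Z,Y)$ is therefore that of $X$, averaged over cells of length $\varepsilon$. These averages converge in $L^1$ as $\varepsilon\to0$. Dominated convergence proves (i).

*Step 5.* It remains to prove sufficiency in (iii). By Step 3 the data have a common index, say $\tilde H(\tilde\Theta'Z,\tilde U)$. Let $\nu$ and $\nu^X$ be the even parts of the measures
$$E\int\delta_{(\tilde\Theta,s,\tilde H(s,\tilde U))}\,ds\qquad\text{and}\qquad E\int\delta_{(\Theta,s,h(s,U))}\,ds,$$
where $\delta$ denotes a point mass and the second measure comes from the given first stage.

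Let $I\subset\mathbb R$ be a bounded Borel set. Both $\nu(\cdot\times I\times\mathbb R)$ and $\nu^X(\cdot\times I)$ give $Rw$ the integral $\int w(z)P_z(I\times\mathbb R)\,dz$. The second measure is finite by (2), so the two are equal by Lemma 1. Hence
$$\nu=\nu^X(d\theta,ds,dx)\,q(dy\mid\theta,s,x)$$
for a probability kernel $q$. By averaging $q$ with its reflection, we may take it to be even.

Since $h(\cdot,U)$ is one-to-one, $s=\Theta'Z$ is a Borel function of $(X,U)$. Use $T$ to draw $Y$ from $q(\cdot\mid\Theta,s,X)$. This defines $g(X,U,T)$. By (12) and evenness, the value of $J(\xi)$ in this model is $\int R\xi\,d\nu$, which is its value for the data. The two distributions therefore agree. Q.E.D.

In the setting of (i), if (15) holds, then any test of level $\alpha$ for the index IV model rejects with probability at most $\alpha$, whatever the sample size. For $m=1$ every distribution has a common index, which agrees with the result of Gunsilius (2021).

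The duality in Step 2 is of the kind used by Strassen (1965). The idea of encoding the instrument in the treatment, used in Step 4, comes from Pearl (1995) and Gunsilius (2021). Nonnegative mixtures of hyperplane measures appear in convex geometry as intersection bodies and intersection functions (Lutwak, 1988; Koldobsky et al., 2023). Condition (13) with full support says that $z\mapsto P_z(S)$ is such a mixture for every event $S$.

### 4.2 RELATION TO THE TETRAD DIFFERENCE

A complete criterion could still be weak, because an arbitrary $g$ might imitate most direct effects. The next theorem shows that this does not happen for polynomial direct effects. Its class of alternatives includes model (3), as well as interactions between the IVs and arbitrary functions of $X$.

**THEOREM 4**
Let $m\ge2$ and $\Omega=\mathbb R^m$. Suppose that the data are generated by a regular first stage $X=h(\Theta'Z,U)$ and by $Y=g^*(X,Z,U)$, where $g^*(x,\cdot,u)$ is a polynomial for each $(x,u)$. Then the following are equivalent.

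(a) $Y$ is almost surely a function of $(X,U)$ alone.

(b) Some index IV model generates the distribution of $(Z,X,Y)$.

(c) Condition (14) holds for all rectangles $S=[-a,a]\times[-b,b]$.

In model (3) with $E|B|^{-1}<\infty$, these conditions hold if and only if all unit tetrad differences vanish almost surely. □

**PROOF OF THEOREM 4**
Clearly (a) implies (b), and (b) implies (c). Let $N$ be the set of pairs $(s,u)$ for which $g^*(h(s,u),\cdot,u)$ is not constant on the hyperplane $\Theta(u)'z=s$. This set is Borel, because constancy can be checked at the projections of rational points. We measure sets of pairs by $ds\,P(du)$.

If $N$ is null, then $Y=g^*(X,(\Theta'Z)\Theta,U)$ almost surely. Since $\Theta'Z$ is a function of $(X,U)$, condition (a) holds. It remains to show that (c) fails when $N$ is not null.

Choose $a$ such that $N\cap\{|h|\le a\}$ has measure $\delta>0$. Let $A$ be the measure of $\{|h|\le a\}$, which is finite by (2). Put
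$$\Lambda_r(b)=\int w_r(z)P_z([-a,a]\times[-b,b])\,dz=\int_{\{|h|\le a\}}\rho_r(s,u)\,ds\,P(du).$$
Here $\rho_r(s,u)\le1$ is the integral of $w_r1\{|g^*|\le b\}$ over the hyperplane belonging to $(s,u)$.

Fix $(s,u)\in N$. In orthonormal coordinates $t\in\mathbb R^{m-1}$ centered at $s\Theta(u)$, the restriction of $g^*$ to the hyperplane is a polynomial $Q(t)$ of degree $d\ge1$. As $r\to\infty$, $r^{-d}Q(rt)$ tends to the leading form of $Q$, which is nonzero almost everywhere. Consequently,
$$\rho_r(s,u)\le\omega^{-1}\int_{|t|\le1}1\{|Q(rt)|\le b\}\,dt\longrightarrow0.$$
By dominated convergence, $\limsup_r\Lambda_r(b)\le A-\delta$ for every finite $b$.

On the other hand, (6) shows that $\Lambda_r(\infty)$ increases to $A$. Choose $r$, and then a finite $b$, such that $\Lambda_r(b)>A-\delta$. For all large $r'$ we have $\Lambda_{r'}(b)<\Lambda_r(b)$, so (c) fails.

Thus all three conditions are equivalent to $N$ being null. In model (3), this means that $C$ is a multiple of $B$ almost surely. Q.E.D.

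The numbers $a,b,r,r'$ in this proof can be chosen to be integers. This gives a test when $f$ is known and locally bounded away from zero. Enumerate the positive integer choices with $r<r'$ by $k=1,2,\dots$. The $k$th statistic
$$\frac{(w_{r'}-w_r)(Z)}{f(Z)}\,1\{|X|\le a,\ |Y|\le b\}$$
is bounded in absolute value by a known constant $L_k$. Reject if, for some $k$, its sample mean is below $-L_k\sqrt{2\log(2^k/\alpha)/n}$. By Hoeffding's inequality and a union bound, the level is at most $\alpha$ over all index IV models. By the law of large numbers, the power tends to one against every model in Theorem 4 that violates (a).

The condition $E|B|^{-1}<\infty$ cannot be weakened to $E|B|^{-\lambda}<\infty$ for all $\lambda<1$. Let $m=2$, let $\phi$ be uniform on $(-\pi,\pi)$, and put $B=(1+\cos\phi,\ \sin\phi)'$. Then $|B|=2\cos(\phi/2)$, so the weaker condition holds. Compare
$$C=(\sin\phi,\ 1-\cos\phi)'\qquad\text{and}\qquad\tilde C=(-\sin\phi,\ 1+\cos\phi)'.$$
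The first model is valid, with $D=\tan(\phi/2)$. The second has $\Delta_{12}=2+2\cos\phi>0$. Writing $\zeta=z_1+iz_2$, we find
$$B'z+iC'z=\zeta+e^{i\phi}\bar\zeta,\qquad B'z+i\tilde C'z=\zeta+e^{-i\phi}\zeta.$$
Both are uniform on the circle with center $\zeta$ and radius $|\zeta|$. With the same independent normal intercepts, the two models generate the same data. This pair of circles comes from the mean value theorem of Ásgeirsson (1937).

### 4.3 DISCRETE CASE

Conditions (13) and (15) remain necessary when $X$ is discrete, but Steps 4 and 5 no longer apply. For a threshold treatment, we obtain a complete criterion by replacing hyperplanes with half-spaces.

Fix a nonempty compact set $\mathcal A\subset\mathbb S$ on which $\theta_1>0$. Consider
$$X=1\{\Theta'Z>\eta\},\qquad Y=XY_1+(1-X)Y_0,\tag{17}$$
where $U=(\Theta,\eta,Y_0,Y_1)$, $\Theta\in\mathcal A$ and $\eta\in[-\infty,\infty]$. Infinite thresholds represent units that are always or never treated. Gautier and Hoderlein (2015) established identification in models of this kind. Our question is which distributions the model can generate.

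Let $\mathcal W_1$ be the set of continuous compactly supported functions with nonnegative integral over every half-space $\{\theta'z>s\}$, where $\theta\in\mathcal A$ and $s\in\mathbb R$. Define $\mathcal W_0$ in the same way with $\{\theta'z\le s\}$.

**THEOREM 5**
Let $\Omega=\mathbb R^m$ and $X\in\{0,1\}$. A model (17) generates the data if and only if
$$\int w(z)P_z(X=x,\ Y\in S)\,dz\ge0\tag{18}$$
for $x=0,1$, all $w\in\mathcal W_x$ and all Borel sets $S$. □

**PROOF OF THEOREM 5**
Necessity follows by conditioning on $U$. Infinite thresholds cause no difficulty, since $w$ has compact support.

For sufficiency, repeat the extension argument of Step 3 with the transform $\int_{\theta'z>s}\xi(z,y)\,dz$. For continuous compactly supported $\xi$, this transform is continuous and compactly supported on $\mathcal A\times[-\infty,\infty)\times[-\infty,\infty]$. Every function of the latter kind is bounded above by such a transform. We obtain a nonnegative Radon measure $\nu_1$ with
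$$P_z(X=1,Y\in S)=\nu_1\{\theta'z>s,\ y\in S\}\quad\text{for almost every }z.$$
In the same way we obtain $\nu_0$, with $s\in(-\infty,\infty]$, such that
$$P_z(X=0,Y\in S)=\nu_0\{\theta'z\le s,\ y\in S\}\quad\text{for almost every }z.$$
Let $z_1\to\pm\infty$, with the other coordinates bounded, through points where these identities hold. Fatou's lemma shows that both measures are finite and put no mass on $y=\pm\infty$.

Let $\lambda_x$ be the $(\theta,s)$ marginal of $\nu_x$ on finite $s$, and let $a_x$ be the mass of $\nu_x$ at infinite $s$. Adding the two identities gives
$$1=a_0+a_1+\lambda_0(\mathcal A\times\mathbb R)+(\lambda_1-\lambda_0)\{\theta'z>s\}.\tag{19}$$
For smooth compactly supported $w$, the integral of $\partial w/\partial z_1$ over $\{\theta'z>s\}$ is $-\theta_1Rw(\theta,s)$. Integrating (19) against $\partial w/\partial z_1$ therefore yields
$$\int Rw\;\theta_1\,d\lambda_1=\int Rw\;\theta_1\,d\lambda_0.$$
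By Lemma 1, the even parts of $\theta_1\lambda_1$ and $\theta_1\lambda_0$ agree. Both measures live on $\theta_1>0$, so $\lambda_1=\lambda_0$.

By (19), this common measure and the two parts at infinite $s$ form a probability distribution. Draw $(\Theta,\eta)$ from it. Given $(\Theta,\eta)$, draw $Y_x$ from the conditional distribution of $y$ under $\nu_x$, and set $Y_x=0$ for units that never receive treatment $x$. This model reproduces both identities. Q.E.D.

For $m=1$, (18) reduces to the monotonicity conditions of Heckman and Vytlacil (2005) and Kitagawa (2015). For every $m$ it implies Pearl's inequality, because (17) is an IV model.

With two IVs the implication is strict. Let $F$ be the logistic distribution function evaluated at $z_1+z_2$. For $y=0,1$, put
$$P_z(X=1,Y=y)=\tfrac12F+\tfrac14(-1)^yF(1-F)\sin z_1,\qquad P_z(X=0,Y=y)=\tfrac12(1-F).$$
All four probabilities are at most $1/2$, so Pearl's inequality holds. In each coordinate, those with $X=1$ are nondecreasing and those with $X=0$ are nonincreasing. So the one-IV conditions hold as well. However, the uniqueness argument in the proof shows that $P_z(X=1)=F$ forces $\Theta=(1,1)'/\sqrt2$ for almost all units with a finite threshold. Then $P_z$ would depend on $z_1+z_2$ alone, which it does not. Hence (18) fails.

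## 5 APPLICATION

We compare the criteria in three constructed populations of the form (3). In each, $Z$ is bivariate standard normal, the reduced form intercepts are normal and independent of the slopes, and $B$ equals $(2,1)'$ or $(1,2)'$ with equal probability.

- **Population I.** The IVs are valid. The effect $D$ is $1$ for the first type and $-1$ for the second.
- **Population II.** The effect is zero, and every unit has direct effects $G=(1/2,-1/2)'$.
- **Population III.** The effect is zero, and $G$ is bivariate standard normal, independent of $B$.

Table 1: The criteria in the three populations

| | I | II | III |
|---|---|---|---|
| Tetrad difference $M_{12}$ | −3/2 | −3/2 | 0 |
| Right side of (9) | 3/2 | 0 | 1 |
| $\Psi$ in (10) | 0 | 81/64 | 45/16 |
| Classical equation $M=0$ | fails | fails | holds |
| Second moment condition (8) | holds | fails | holds |
| Instrumental inequality (14) | holds | fails | fails |

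Populations I and II have the same regression coefficients, and the two IV estimands are $1/3$ and $-1/3$ in both. The classical equation rejects both, while the conditional variances separate them. In Population III the direct effects average to zero, so the classical equation and (8) both hold. Theorems 2 and 4 still detect the violation.

The balls in (14) need not be large. Let $X=Z_1+e_1$ and $Y=Z_2+e_2$, where $Z_1,Z_2,e_1,e_2$ are independent standard normal variables. The conditional density of $(X,Y)$ at the origin has integral $(1-e^{-r^2/2})/(2r)$ against $w_r$. This decreases for $r>1.6$. Thus (14) fails for a small square $S$, using only IV values within distance two of their mean.

## 6 CONCLUSION

Several IVs make a continuous treatment model testable even when effects vary arbitrarily, provided that each unit responds to the IVs through a single linear index. We have determined the testable content of this model. With full support and a regular first stage, it is exactly the family of linear inequalities (13). In linear models that meet these conditions, the inequalities are equivalent to the tetrad equations holding unit by unit.

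Some limitations remain. First, a rejection concerns independence, exclusion and the index form jointly. Second, on a bounded support (13) is shown only to be necessary, and the complete condition is the less convenient (15). Third, our estimator and test use a known IV density and are not claimed to be efficient. Finally, with several treatments the hyperplanes become subspaces of higher codimension. Lemma 1 does not cover that case, and we leave its exact characterization open.
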